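# Exact and Second-Order Guarantees for State Regularized Policy Optimization under Dynamics Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

State Regularized Policy Optimization (SRPO) trains a policy in one environment while keeping its state distribution close to the optimal state distribution of another. Its performance guarantee contains an error term that remains even when the two environments coincide and the distributions match exactly. We determine the worst-case loss as a function of the dynamics shift, the constraint radius and the optimization error, up to an additive constant independent of the horizon. The persistent term is unavoidable for policies that merely satisfy the constraint, and it disappears for policies that solve the constrained problem. We then show that the resulting linear dependence on the shift is exceptional in smoothly parameterized families. Outside a small set of target environments, the loss is quadratic in the parameter shift, simultaneously for all source environments and with no action gap. Our bound on the volume of the exceptional set is attained. A quadratic guarantee also holds for stochastic dynamics that are not homomorphous.

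## 1 Introduction

A Reinforcement Learning (RL) agent often has data from environments whose dynamics differ from those it must work in. Good actions change with the dynamics, but good states may not. Xue et al. [1] turned this observation into SRPO. It maximizes the return in a target dynamics $T$, subject to a KL constraint of radius $\varepsilon_s$ around the optimal state distribution of a source dynamics $T'$.

Their main theorem [1, Thm. 4.2] concerns deterministic dynamics that have the same one-step reachability and differ by at most $\varepsilon_m$. It states that every policy $\hat\pi$ satisfying the constraint obeys

$$
\eta_T(\pi_T^*)-\eta_T(\hat\pi)\le\frac{\lambda_1\lambda_2\varepsilon_m+2\lambda_1+\sqrt2R\sqrt{\varepsilon_s}}{1-\gamma}. \tag{1}
$$

Here $\eta_T$ is the discounted return, $R$ bounds the reward, and $\lambda_1,\lambda_2$ are Lipschitz constants. The term $2\lambda_1$ does not vanish as $\varepsilon_m,\varepsilon_s\to0$. The follow-up method ASOR [2] relaxes the reachability assumption, but its bound has a persistent term $6\lambda_1$. Neither bound shows that the regularized policy becomes optimal as the shift disappears.

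This paper gives three improvements.

1. **The exact worst case.** For rewards $r(s,a)$, whenever Eq. (1) is not vacuous, its numerator can be replaced by
$$
\lambda_1\lambda_2\varepsilon_m+\min\big\{\lambda_1\lambda_2\varepsilon_m+\varepsilon_o,\ \ 2\lambda_1+2(R-\lambda_1)\Psi\big\}.
$$
Here $\varepsilon_o$ is the optimization error of $\hat\pi$, and $\Psi\le\sqrt{\varepsilon_s/2}$ is explicit (Thm. 4.2). The resulting bound on the return is attained up to an additive $4R$ for every $\gamma\ge1/2$ (Thm. 4.3).
2. **A quadratic rate.** In a smooth family $(T_\theta)$, the numerator is $\varepsilon_o+O(|\theta-\theta'|^2)$ for most targets $\theta$ and all sources $\theta'$, with a constant independent of the horizon (Thm. 4.4). The exponent and the meaning of "most" are both sharp (Prop. 4.6).
3. **Different reachability.** For stochastic dynamics that vary smoothly in total variation, we obtain such guarantees without equal reachability or Lipschitz conditions in the action (Thm. 4.7). For this class, this answers the question left open in [1, Sec. 6].

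## 2 Background

### 2.1 Preliminaries

An MDP is a tuple $(\mathcal S,\mathcal A,T,r,\gamma,\rho_0)$. The sets $\mathcal S,\mathcal A$ are Borel subsets of Euclidean spaces, all maps are Borel, and $|r(s,a,s')|\le R$. For deterministic dynamics, $T(s,a)$ denotes the next state. Policies are stationary and may be randomized. We write

$$
d^\pi_T=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t\in\cdot\,),\qquad J_T(\pi)=(1-\gamma)\,\eta_T(\pi)=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t,s_{t+1}).
$$

As in [1], optimal policies are assumed to exist. We fix one, $\pi^*_T$, for each dynamics, with state distribution $d^*_T$ and normalized return $J^*_T$. The *regret* is $\mathrm{Reg}_T(\pi)=J_T^*-J_T(\pi)$. Regret bounds are thus directly comparable with the numerator of Eq. (1).

A number $\omega\in[0,2R]$ is a *reward width* if some $m:\mathcal S\to[-R,R-\omega]$ satisfies

$$
m(s)\le r(s,a,s')\le m(s)+\omega\qquad\text{for all }s,a,s'.
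$$

The number $2R$ is always a width. If $\mathcal A\subseteq[-1,1]$ and $r=r(s,a)$ is $\lambda_1$-Lipschitz in $a$, then $\omega=\min\{2\lambda_1,2R\}$ is a width: take $m(s)=\min\{\inf_a r(s,a),R-\omega\}$.

A Hidden Parameter MDP (HiP-MDP) [3] is a family of MDPs that differ only in their dynamics $T_\theta$. We take $\theta\in\Theta=[0,1]^k$ and abbreviate the subscript $T_\theta$ to $\theta$. The norm $|\cdot|$ is Euclidean, and $\mathrm{kl}(q\|p)$ is the KL divergence between Bernoulli distributions.

### 2.2 Related Work

**State matching across dynamics.** The closest results are Eq. (1) and the bound $(2R_s+6\lambda_1+2R\varepsilon)/(1-\gamma)$ of [2, Sec. 3.3]. In the latter, $\varepsilon$ bounds a Jensen–Shannon (JS) divergence and $R_s$ measures the cost of detours. For state-only rewards, Viano et al. [4] and Song et al. [5] prove guarantees that are first order in the mismatch. Reproducing source transitions through inverse dynamics is an established idea [6]. Our Lem. A.1 is the version used in the appendix of [1], and the term $2\lambda_1\lambda_2\varepsilon_m+\varepsilon_o$ follows quickly from it.

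**Fast rates for approximate models.** Rates better than linear are known under action-gap or margin conditions [7, 8] and for linear-quadratic control [9]. Similarly, [1, Thm. 4.3] assumes a uniform action gap. Ziliaskopoulos et al. [10] study the second-order behaviour of regret in contextual linear optimization over polytopes. Our quadratic bound needs no margin, strong concavity or polyhedral structure. It is nonasymptotic and uniform over sources.

**Tools from convex analysis.** We estimate the set where a convex function can be touched from above by a paraboloid. The method of sliding paraboloids is classical [11]. The contraction property of the vertex map appears in Harvey and Lawson's treatment of Słodkowski's density estimate [12]. We include a proof with the constants we need. Our contribution here is the reduction of transfer regret to this estimate, together with an MDP that attains it. The quantity $\Psi$ is a constrained form of the sharp Pinsker inequality [13].

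## 3 What State Regularization Controls

We first show what a state distribution leaves undetermined, and then state the optimization problem.

### 3.1 Motivating Example

Let $\mathcal S=\mathcal A=\{-1,1\}$, let $\rho_0$ be uniform, and let $T(s,a)=T'(s,a)=sa$. The policy that always stays ($a=1$) and the policy that always switches ($a=-1$) both have the uniform state distribution. So both are feasible with $\varepsilon_m=\varepsilon_s=0$.

If $r=\lambda_1a$, switching has regret $2\lambda_1$. Feasibility alone therefore cannot remove the persistent term.

If $r=Rss'$, switching has regret $2R$, although the reward is $0$-Lipschitz in the action. Hence Eq. (1) is false for general rewards $r(s,a,s')$, which [1] allows. The reward width will supply the correct replacement for $2\lambda_1$.

### 3.2 The Constrained Problem

In both cases SRPO would reject the switching policy, because it also maximizes reward. Given a reference distribution $\zeta$, it solves

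$$
\max_\pi J_T(\pi)\qquad\text{s.t.}\qquad D_{\rm KL}(d^\pi_T\,\|\,\zeta)\le\varepsilon_s. \tag{2}
$$

Unless stated otherwise, $\zeta=d^*_{T'}$ and $0\le\varepsilon_s<\infty$. A feasible $\hat\pi$ has *optimization error at most* $\varepsilon_o$ if $J_T(\pi)\le J_T(\hat\pi)+\varepsilon_o$ for all feasible $\pi$. This holds for every feasible policy with $\varepsilon_o=2R$, so introducing $\varepsilon_o$ excludes no policy covered by Eq. (1). When $\varepsilon_o=0$, the regret is exactly the bias caused by the constraint.

## 4 Theoretical Analysis

This section states the results. All proofs are in Appendix A. We begin with the assumptions of [1].

**Definition 4.1.** Deterministic dynamics $T,T'$ are *homomorphous* if $T(s,\mathcal A)=T'(s,\mathcal A)$ for all $s$. They satisfy the *standard assumptions* if, in addition, for all $s,s',a,b$:

- $|T(s,a)-T'(s,a)|\le\varepsilon_m$;
- $|a-b|\le\lambda_2|T(s,a)-T(s,b)|$, and likewise for $T'$;
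- $|r(s,a,s')-r(s,b,s')|\le\lambda_1|a-b|$.

Fix a reward width $\omega$ and put $B=2R-\omega$. For $0\le\kappa<B$, define

$$
\Psi=\max\big\{q-p:\ \kappa/B\le p\le q\le1,\ \mathrm{kl}(q\|p)\le\varepsilon_s\big\},\qquad W(\kappa)=\omega+\kappa+B\Psi .
$$

For $\kappa\ge B$, put $W(\kappa)=2R$. The maximum exists because $\mathrm{kl}$ is lower semicontinuous. Pinsker's inequality gives $\Psi\le\sqrt{\varepsilon_s/2}$, and $\Psi\le1-\kappa/B$ gives $W(\kappa)\le2R$.

**Theorem 4.2.** *Under the standard assumptions, let $\kappa=\lambda_1\lambda_2\varepsilon_m$. Every feasible policy $\hat\pi$ with optimization error at most $\varepsilon_o$ satisfies*

$$
\eta_T(\pi^*_T)-\eta_T(\hat\pi)\le\frac{U}{1-\gamma},\qquad U=\min\{2\kappa+\varepsilon_o,\ W(\kappa)\}. \tag{3}
$$

For rewards $r(s,a)$ with $\mathcal A\subseteq[-1,1]$ and $2\lambda_1+\kappa<2R$, we have

$$
W(\kappa)\le\kappa+2\lambda_1+\sqrt2\,(R-\lambda_1)\sqrt{\varepsilon_s}.
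$$

So the second term of $U$ already implies Eq. (1), whose numerator is at least $2R$ outside this range. The first term contains neither $2\lambda_1$ nor $\varepsilon_s$, and it applies to all rewards $r(s,a,s')$. The next theorem shows that the whole expression is the true worst case.

**Theorem 4.3.** *Let $\lambda_1\ge0$, $0<\lambda_2\varepsilon_m<2$, $\omega=2\lambda_1$ and $\omega+\kappa<2R$. Let $\varepsilon_s,\varepsilon_o\ge0$ and $\gamma\in[1/2,1)$. There exist MDPs with $\mathcal A=[-1,1]$ and a reward $r(s,a)$ satisfying the standard assumptions, an optimal source policy, and a feasible $\hat\pi$ with optimization error at most $\varepsilon_o$, such that*

$$
\eta_T(\pi^*_T)-\eta_T(\hat\pi)\ge\frac{U}{1-\gamma}-4R .
$$

Thus no smaller function of $(R,\lambda_1,\lambda_2,\varepsilon_m,\varepsilon_s,\varepsilon_o)$ can replace $U$. In particular, exact solutions of Eq. (2) can have regret linear in the shift. We now show that this is rare within a smooth HiP-MDP.

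Suppose the $T_\theta$ are deterministic, pairwise homomorphous and injective in the action. For a reachable pair $(s,s')$, let $a_\theta(s,s')$ be the action leading from $s$ to $s'$, and put

$$
r_\theta(s,s')=r\big(s,a_\theta(s,s'),s'\big).
$$

Call the family *$(L,K)$-smooth*, with $L>0$, if each map $\theta\mapsto r_\theta(s,s')$ has partial derivatives bounded by $L$ and a $K$-Lipschitz gradient. This covers quadratic action costs with inverse dynamics that are uniformly smooth in $\theta$. No regularity in the state is required.

**Theorem 4.4.** *Consider an $(L,K)$-smooth family and let $M>2L+K$. There is a compact set $G\subseteq\Theta$ with*

$$
\mathrm{vol}(G)\ge\Big(1-\frac{2L+K}{M}\Big)^k \tag{4}
$$

*that has the following property. For every target $\theta\in G$, every source $\theta'\in\Theta$ and every radius $\varepsilon_s$, each feasible $\hat\pi$ with optimization error at most $\varepsilon_o$ satisfies*

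$$
\mathrm{Reg}_\theta(\hat\pi)\le\varepsilon_o+2M|\theta-\theta'|^2. \tag{5}
$$

For $\alpha\in(0,1)$, take $M=k(2L+K)/\alpha$. A uniformly random target then satisfies, with probability at least $1-\alpha$,

$$
\mathrm{Reg}_\theta(\hat\pi)\le\varepsilon_o+\frac{2k(2L+K)}{\alpha}\,|\theta-\theta'|^2\qquad\text{for all }\theta' .
$$

The source may be chosen adversarially after the target is drawn. The constant does not involve $\gamma$ or the sizes of $\mathcal S$ and $\mathcal A$. Uniformity over sources also lets us treat references pooled from several dynamics.

**Corollary 4.5.** *In Thm. 4.4, let $\theta\in G$ and use the reference $\zeta=\sum_{i=1}^Nw_id^*_{\theta_i}$, where $w$ is a probability vector. For every probability vector $u$ with $D_{\rm KL}(u\|w)\le\varepsilon_s$,*

$$
\mathrm{Reg}_\theta(\hat\pi)\le\varepsilon_o+2M\sum_iu_i|\theta-\theta_i|^2 .
$$

For example, take equal weights on the $N=n^k$ cell centres of a regular grid, and $\varepsilon_s\ge\log N$. Putting $u$ on the nearest centre bounds the regret by $\varepsilon_o+\frac12MkN^{-2/k}$. A first-order argument gives only the rate $N^{-1/k}$.

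**Proposition 4.6.** *Each of the following holds for some deterministic homomorphous family that is injective in the action, for every $\varepsilon_s$, and with $\varepsilon_o=0$.*

- *(a) For given $k$ and $L$, the family is $(L,0)$-smooth. For every $M>2L$, the targets that satisfy Eq. (5) for all sources have volume exactly $(1-2L/M)^k$.*
- *(b) The family is smooth, and the regret is at least $|\theta-\theta'|^2/5$ for all $\theta,\theta'$.*
- *(c) The standard assumptions hold with $\varepsilon_m=O(|\theta-\theta'|)$, and the regret is at least $\frac{15}{32}|\theta-\theta'|$ for all $\theta,\theta'$.*

So Eq. (4) is attained when $K=0$, the exponent $2$ is optimal, and smoothness cannot be dropped.

Finally, we remove the homomorphous assumption. Let $\|\cdot\|$ be the total variation norm, which is the $L^1$ norm for densities, and let $H=1/(1-\gamma)$. Suppose the transition kernels admit signed kernels $D_{i,\theta'}$ such that, at every $(s,a)$ and with $h=\theta-\theta'$,

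$$
\|T_\theta-T_{\theta'}\|\le c_1|h|,\qquad\|D_{i,\theta'}\|\le c_1,\qquad\Big\|T_\theta-T_{\theta'}-\sum_ih_iD_{i,\theta'}\Big\|\le\frac{c_2}2|h|^2. \tag{6}
$$

An example is $s'=f_\theta(s,a)+\xi$. Here $f_\theta$ has uniformly bounded first and second derivatives in $\theta$, and $\xi$ is Gaussian or has a compactly supported $C^2$ density. The system may be underactuated. With compactly supported noise, its reachable sets can move with $\theta$.

**Theorem 4.7.** *Assume Eq. (6), and put $L=c_1RH$ and $K=c_2RH+2c_1^2RH^2$.*

- *(a) For all $\theta,\theta'$, every policy feasible for Eq. (2) satisfies $\mathrm{Reg}_\theta(\hat\pi)\le W(L|h|)$.*
- *(b) For every $M>2L+K$ there is a compact $G$ satisfying Eq. (4) such that $\mathrm{Reg}_\theta(\pi^*_{\theta'})\le2M|h|^2$ for all $\theta\in G$ and $\theta'\in\Theta$.*
- *(c) For $\theta\in G$, Eq. (5) holds whenever*
$$
\varepsilon_s\ge\gamma H\sup_{s,a}D_{\rm KL}\big(T_\theta(\cdot|s,a)\,\|\,T_{\theta'}(\cdot|s,a)\big).
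$$
*If the constraint in Eq. (2) uses the JS divergence or the total variation distance instead, then Eq. (5) holds whenever $\varepsilon_s\ge\gamma Hc_1|h|/2$.*

The last alternative matters when supports differ, since the KL constraint may then be infeasible.

## 5 Conclusion and Discussion

We determined the worst-case loss of state regularized policies under the assumptions of [1]. Feasibility alone leaves a loss equal to the reward width. Solving the constrained problem reduces the loss to first order in the shift. In smooth families it is of second order, except on a set of targets whose volume we bound sharply.

**Limitations and future work.** The results concern Eq. (2). They do not cover the discriminator used to approximate it in practice, or the number of samples needed to make $\varepsilon_o$ small. We do not claim that the dependence on $K$ in Eq. (4), or on $H$ in Thm. 4.7, is optimal. Deterministic dynamics that are not homomorphous remain open.

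## A Additional Derivations and Proofs

We use the standard fact that policies can be *mixed*. Given policies $\pi_i$ and weights $u_i$ in one dynamics, put $\bar d=\sum_iu_id^{\pi_i}$ and

$$
\pi(\cdot|s)=\sum_iu_i\frac{\mathrm dd^{\pi_i}}{\mathrm d\bar d}(s)\,\pi_i(\cdot|s).
$$

Then $\bar d$ solves the flow equation $d=(1-\gamma)\rho_0+\gamma dP^\pi$, whose solution is unique. Hence $d^\pi=\bar d$ and $J(\pi)=\sum_iu_iJ(\pi_i)$.

### A.1 Proof of Theorem 4.2

**Lemma A.1.** *Let $T,T'$ be deterministic, homomorphous and injective in the action. Every policy $\pi'$ in $T'$ has a* copy *$\pi$ in $T$ whose state sequence has the same law. Under the standard assumptions, $|J_T(\pi)-J_{T'}(\pi')|\le\lambda_1\lambda_2\varepsilon_m$.*

*Proof.* In state $s$, draw $a'\sim\pi'(\cdot|s)$ and play the unique $a$ with $T(s,a)=T'(s,a')$. This defines a Borel policy, because the injective Borel map $(s,a)\mapsto(s,T(s,a))$ has a Borel inverse by the Lusin–Souslin theorem. The two state sequences coincide. Under the standard assumptions,

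$$
|a-a'|\le\lambda_2|T(s,a)-T(s,a')|=\lambda_2|T'(s,a')-T(s,a')|\le\lambda_2\varepsilon_m .
$$

The rewards therefore differ by at most $\lambda_1\lambda_2\varepsilon_m$ at every step. ∎

**Lemma A.2.** *Let $T,T'$ be arbitrary dynamics and let $\kappa\ge0$ satisfy $J^*_T\le J^*_{T'}+\kappa$. Then every feasible $\hat\pi$ has $\mathrm{Reg}_T(\hat\pi)\le W(\kappa)$.*

*Proof.* The claim is trivial if $\kappa\ge B$, so assume $\kappa<B$. Put

$$
f=\frac{R-\omega-m}{B}\in[0,1],\qquad p=\mathbb E_\zeta f,\qquad q=\mathbb E_{d^{\hat\pi}_T}f .
$$

Data processing through the channel $s\mapsto\mathrm{Bernoulli}(f(s))$ gives $\mathrm{kl}(q\|p)\le\varepsilon_s$. Since $m\le r\le m+\omega$,

$$
J^*_{T'}\le R-Bp,\qquad J_T(\hat\pi)\ge R-\omega-Bq .
$$

With $\bar p=\max\{p,\kappa/B\}$, we get $J_T^*\le\min\{R,\ R-Bp+\kappa\}=R+\kappa-B\bar p$. Hence

$$
\mathrm{Reg}_T(\hat\pi)\le\omega+\kappa+B(q-\bar p).
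$$

If $q\le\bar p$, we are done. Otherwise $p\le\bar p<q$. Since $\mathrm{kl}(q\|\cdot)$ is nonincreasing on $[0,q]$, we have $\mathrm{kl}(q\|\bar p)\le\varepsilon_s$, and so $q-\bar p\le\Psi$. ∎

*Proof of Thm. 4.2.* Copying $\pi_T^*$ into $T'$ gives $J^*_T\le J^*_{T'}+\kappa$. Lem. A.2 then yields the bound $W(\kappa)$.

The copy $\tilde\pi$ of $\pi^*_{T'}$ in $T$ has state distribution $\zeta$, so it is feasible. Therefore

$$
J_T(\hat\pi)+\varepsilon_o\ge J_T(\tilde\pi)\ge J^*_{T'}-\kappa\ge J^*_T-2\kappa .\qquad∎
$$

### A.2 Proof of Theorem 4.3

The construction combines three sources of loss. The source chooses a route that is worse in the target. The learner switches between two copies of that route, and it also reaches the route's low-reward end too early.

**Parameters.** Choose $(p,q)$ attaining $\Psi$ with $p>0$. This is possible because $p=0$ forces $q=0$, in which case $(1,1)$ also attains $\Psi$. Let $n\ge0$ be the largest integer with $\gamma^n\ge p$. Put

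$$
\tilde p=\gamma^n,\qquad\tilde q=\max\{q,\tilde p\},\qquad v=R-B\tilde p .
$$

Monotonicity of $\mathrm{kl}$ and the inequalities $\gamma\tilde p<p\le\tilde p$ give

$$
\mathrm{kl}(\tilde q\|\tilde p)\le\varepsilon_s,\qquad\tilde q-\tilde p\ge\Psi-(1-\gamma),\qquad-R+2\lambda_1\le v\le R-\kappa .
$$

Single out the actions $a_1=1$, $a_2=1-\lambda_2\varepsilon_m$ and $a_3=-1$.

**States.** For each sign $\sigma=\pm$ there is a start state $o^\sigma$ and a chain $x_1^\sigma,\dots,x_{n+1}^\sigma$. There is one further state $g$. Each chain state and $g$ has a *twin*, written with a bar. There is also a state $t_a$ for every $a\in\mathcal A$. The twins and the $t_a$ are called *traps*. The law $\rho_0$ is uniform on $o^\pm$.

Place $t_a$ at $a/\lambda_2\in\mathbb R$. Place the finitely many other states on the line so that each twin is at distance $\varepsilon_m$ from its original. All other distances involving these states are at least $2/\lambda_2$.

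**Dynamics.** Write $j=\min\{i+1,n+1\}$. The source dynamics $T'$ is as follows.

| State | $a_1$ | $a_2$ | $a_3$ |
|---|---|---|---|
| $o^\sigma$ | $x_1^\sigma$ | $x_{n+1}^\sigma$ (or $t_{a_2}$ if $n=0$) | $g$ |
| $x_i^\sigma$ | $x_j^\sigma$ | $\bar x_j^\sigma$ | $x_j^{-\sigma}$ |
| $g$ | $\bar g$ | $g$ | $t_{a_3}$ |

Every unlisted pair $(s,a)$ leads to $t_a$. The target $T$ is obtained by exchanging the successors of $a_1$ and $a_2$ at the chain states and at $g$.

The two dynamics are homomorphous and differ by at most $\varepsilon_m$. Both are $\lambda_2$-inverse Lipschitz, by the placement of the states and because $|a_1-a_2|=\lambda_2\varepsilon_m$.

**Rewards.** The reward is $0$ at the start states and $-R$ at traps. Let $c_i=R$ for $i\le n$ and $c_{n+1}=-R+2\lambda_1$, and set

$$
r(x_i^\sigma,a)=c_i-\lambda_1(1-a),\qquad r(g,a)=v+\lambda_1\max\{a-a_2,0\}.
$$

These rewards lie in $[-R,R]$ and are $\lambda_1$-Lipschitz in $a$.

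**The source optimum.** In $T'$, playing $a_1$ along a chain collects the largest possible reward at every step. Its normalized value is $(1-\tilde p)R+\tilde p\,c_{n+1}=v$ from $x_1^\sigma$, and $c_{n+1}\le v$ from $x_{n+1}^\sigma$.

Staying at $g$ has value $v$. Leaving $g$ changes this value by at most $(1-\gamma)\kappa-\gamma(v+R)$. This quantity is nonpositive because $\gamma\ge1/2$ and $v+R\ge2\lambda_1\ge\kappa$.

So playing $a_1$ at the start and along the chains is optimal, and we take this as $\pi^*_{T'}$. Its state distribution $\zeta$ is symmetric in $\sigma$ and has the following masses:

- $1-\gamma$ on the start states;
- $\gamma(1-\tilde p)$ on the states $x_i^\pm$ with $i\le n$;
- $\gamma\tilde p$ on $x_{n+1}^\pm$.

**The target optimum.** Moving to $g$ and then playing $a_1$ forever shows that $J^*_T\ge\gamma(v+\kappa)$.

**The best feasible policy.** A feasible policy almost surely avoids $g$ and the traps, since they have zero mass under $\zeta$. On the chains it can therefore play only $a_2$ or $a_3$, earning at most $c_i-\kappa$. Its chain index at time $t\ge1$ is at least $\min\{t,n+1\}$. Its return is thus at most $\gamma(v-\kappa)$.

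Equality holds for the policy $\pi^0$ that plays $a_1$ at the start and $a_2$ afterwards. This policy has state distribution $\zeta$, so it solves Eq. (2). Moreover, $\mathrm{Reg}_T(\pi^0)\ge2\gamma\kappa$.

**A poor feasible policy.** At the start, let $\pi^1$ play $a_1$ with probability $(1-\tilde q)/(1-\tilde p)$ and $a_2$ otherwise. If $n=0$, let it play $a_1$ surely. Afterwards it always plays $a_3$.

By symmetry in $\sigma$, the density of $d_T^{\pi^1}$ with respect to $\zeta$ on the three groups above is $1$, $(1-\tilde q)/(1-\tilde p)$ and $\tilde q/\tilde p$. (The second group is empty if $n=0$.) Thus

$$
D_{\rm KL}(d_T^{\pi^1}\|\zeta)=\gamma\,\mathrm{kl}(\tilde q\|\tilde p)\le\varepsilon_s,\qquad J_T(\pi^1)=\gamma(R-B\tilde q-2\lambda_1).
$$

It follows that

$$
\mathrm{Reg}_T(\pi^1)\ge\gamma\big(\kappa+2\lambda_1+B(\tilde q-\tilde p)\big)\ge\gamma W(\kappa)-B(1-\gamma).
$$

**Conclusion.** Mixtures of $\pi^0$ and $\pi^1$ are feasible by convexity of KL. Choose a mixture $\hat\pi$ with

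$$
J_T(\pi^0)-J_T(\hat\pi)=\min\{\varepsilon_o,\ J_T(\pi^0)-J_T(\pi^1)\}.
$$

Its optimization error is at most $\varepsilon_o$. Since $U\le2R$ and $B\le2R$,

$$
\mathrm{Reg}_T(\hat\pi)=\min\{\mathrm{Reg}_T(\pi^0)+\varepsilon_o,\ \mathrm{Reg}_T(\pi^1)\}\ge\gamma U-B(1-\gamma)\ge U-4R(1-\gamma).
$$

Dividing by $1-\gamma$ finishes the proof. ∎

### A.3 Proofs of Theorem 4.4 and Corollary 4.5

In the next lemma, $F(\theta',\theta)$ stands for the return in the target $\theta$ of a policy transferred from the source $\theta'$.

**Lemma A.3.** *Let $J^*:\Theta\to\mathbb R$ be bounded. Suppose $F:\Theta^2\to\mathbb R$ and $g:\Theta\to[-L,L]^k$ satisfy*

$$
J^*(\theta')+\langle g(\theta'),\theta-\theta'\rangle-\tfrac K2|\theta-\theta'|^2\le F(\theta',\theta)\le J^*(\theta) \tag{7}
$$

*for all $\theta,\theta'$. For every $M>2L+K$ there is a compact $G\subseteq\Theta$ satisfying Eq. (4) such that*

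$$
J^*(\theta)-F(\theta',\theta)\le2M|\theta-\theta'|^2\qquad\text{for all }\theta\in G,\ \theta'\in\Theta .
$$

*Proof.* **Step 1: a convex envelope.** For $x\in\mathbb R^k$, define

$$
\ell_{\theta'}(x)=J^*(\theta')+\tfrac K2|\theta'|^2+\langle g(\theta')+K\theta',x-\theta'\rangle,\qquad\varphi(x)=\sup_{\theta'\in\Theta}\ell_{\theta'}(x).
$$

All slopes lie in the box $Q=[-L,L+K]^k$. Hence $\varphi$ is finite, convex and Lipschitz, and all its subgradients lie in $Q$. Adding $\frac K2|\theta|^2$ to Eq. (7) gives

$$
\ell_{\theta'}(\theta)\le F(\theta',\theta)+\tfrac K2|\theta|^2\le\ell_\theta(\theta).
$$

Consequently, for $\theta,\theta'\in\Theta$,

$$
\varphi(\theta)=\ell_\theta(\theta),\qquad J^*(\theta)-F(\theta',\theta)\le\varphi(\theta)-\ell_{\theta'}(\theta). \tag{8}
$$

**Step 2: the contact set.** Let $G$ be the set of $x\in\Theta$ for which some $u\in\mathbb R^k$ satisfies

$$
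\varphi(z)\le\varphi(x)+\langle u,z-x\rangle+\tfrac M2|z-x|^2\qquad\text{for all }z\in\mathbb R^k. \tag{9}
$$

If Eq. (9) holds at a point $x\in\mathbb R^k$, any subgradient $w$ at $x$ obeys $\langle w-u,z-x\rangle\le\frac M2|z-x|^2$ for all $z$. This forces $w=u$. So $u=u(x)$ is the unique subgradient at $x$, and it lies in $Q$. Since $Q$ is compact and $\varphi$ is continuous, $G$ is compact.

**Step 3: its volume.** Let $Y=[L/M,\ 1-(L+K)/M]^k$. For $y\in Y$, the function $\varphi(z)-\frac M2|z-y|^2$ attains its maximum at some $x\in\mathbb R^k$. Then Eq. (9) holds with $u=M(x-y)$. Hence $u\in Q$ and $x=y+u/M\in\Theta$. The map $\Gamma(x)=x-u(x)/M$ therefore satisfies $\Gamma(G)\supseteq Y$.

Take $x,x'\in G$ with subgradients $u,u'$. Combine $\varphi(z)\ge\varphi(x')+\langle u',z-x'\rangle$ with Eq. (9) at $z=x+(u'-u)/M$. This gives

$$
\varphi(x')+\langle u',x-x'\rangle+\frac{|u-u'|^2}{2M}\le\varphi(x).
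$$

Adding the same inequality with $x$ and $x'$ exchanged gives $|u-u'|^2\le M\langle u-u',x-x'\rangle$. Therefore

$$
|\Gamma(x)-\Gamma(x')|^2=|x-x'|^2-\frac2M\langle u-u',x-x'\rangle+\frac{|u-u'|^2}{M^2}\le|x-x'|^2 .
$$

A $1$-Lipschitz map into $\mathbb R^k$ does not increase $k$-dimensional volume. So $\mathrm{vol}(G)\ge\mathrm{vol}(Y)$, which is Eq. (4).

**Step 4: the regret.** Let $\theta\in G$, $u=u(\theta)$ and $\theta'=\theta+e\in\Theta$. The function $\ell_{\theta'}$ is affine, lies below $\varphi$, and equals $\varphi$ at $\theta'$. Using the subgradient inequality and Eq. (9) at $\theta$,

$$
\begin{aligned}
\ell_{\theta'}(\theta)&=2\ell_{\theta'}(\theta+e)-\ell_{\theta'}(\theta+2e)\\
&\ge2\varphi(\theta+e)-\varphi(\theta+2e)\\
&\ge2\big[\varphi(\theta)+\langle u,e\rangle\big]-\big[\varphi(\theta)+2\langle u,e\rangle+2M|e|^2\big]\\
&=\varphi(\theta)-2M|e|^2 .
\end{aligned}
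$$

Eq. (8) completes the proof. ∎

*Proof of Thm. 4.4.* Let $\mu_{\theta'}$ be the normalized discounted law of $(s_t,s_{t+1})$ under $\pi^*_{\theta'}$ in $T_{\theta'}$. The copy of $\pi^*_{\theta'}$ in $T_\theta$ has state distribution $d^*_{\theta'}$, and its return is

$$
F(\theta',\theta)=\mathbb E_{\mu_{\theta'}}\,r_\theta(s,s').
$$

Hence $F(\theta',\theta)\le J^*_\theta$, with equality when $\theta=\theta'$. Put $g(\theta')=\mathbb E_{\mu_{\theta'}}\nabla_\theta r_\theta(s,s')\big|_{\theta=\theta'}$. Integrating Taylor's inequality for $r_\theta(s,s')$ against $\mu_{\theta'}$ gives Eq. (7).

By Lem. A.3, the copy has regret at most $2M|\theta-\theta'|^2$ whenever $\theta\in G$. It is feasible for every radius, so Eq. (5) follows. ∎

*Proof of Cor. 4.5.* Mix the copies of the policies $\pi^*_{\theta_i}$ with weights $u_i$. The mixture has regret at most $2M\sum_iu_i|\theta-\theta_i|^2$. It is feasible because data processing gives

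$$
D_{\rm KL}\Big(\sum_iu_id^*_{\theta_i}\,\Big\|\,\sum_iw_id^*_{\theta_i}\Big)\le D_{\rm KL}(u\|w)\le\varepsilon_s .\qquad∎
$$

### A.4 Proof of Proposition 4.6

Let $\mathcal A=[-1,1]^k$ and $\mathcal S=[-1,1]^k\cup\{o\}$, where the initial state $o$ lies outside the cube. Take a function $w$ on $[-1,1]$ with $w(\pm1)=0$ and $|w'|\le1$. Define $T_\theta(s,a)$ to be the point $b\in[-1,1]^k$ with

$$
a_i=b_i+(\theta_i-\tfrac12)\,w(b_i),\qquad i=1,\dots,k .
$$

Each right-hand side is a bijection of $[-1,1]$ with slope in $[\frac12,\frac32]$. So the dynamics are homomorphous, $\frac32$-inverse Lipschitz in the action, and Lipschitz in $\theta$.

Suppose the source has a unique optimal successor $b^*$. Then $\zeta$ is supported on $\{o,b^*\}$. Since $o$ cannot be re-entered, every feasible policy moves to $b^*$ at every step. All feasible policies thus have the same return and zero optimization error.

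**(a)** Take $w(b)=b(1-b^2)/2$, whose extreme values $\pm1/(3\sqrt3)$ are attained at $b=\pm1/\sqrt3$. Take $r(s,a,s')=3\sqrt3L\sum_i(a_i-s'_i)$. Then

$$
r_\theta(s,b)=3\sqrt3L\sum_i(\theta_i-\tfrac12)\,w(b_i),
$$

so the family is $(L,0)$-smooth. If no coordinate of $\theta'$ equals $\frac12$, the unique optimal successor is $b_i^*=\mathrm{sign}(\theta'_i-\frac12)/\sqrt3$.

Consider a target with no coordinate equal to $\frac12$, and suppose $t=|\theta_i-\frac12|<L/M$ for some $i$. Obtain $\theta'$ by moving coordinate $i$ just across $\frac12$. The regret is $2Lt$, while $|\theta-\theta'|$ is arbitrarily close to $t$. Since $2Lt>2Mt^2$, Eq. (5) fails.

Up to a null set, the good targets therefore satisfy $|\theta_i-\frac12|\ge L/M$ for all $i$. This set has volume $(1-2L/M)^k$, and Thm. 4.4 gives the matching lower bound.

**(b), (c)** Take $k=1$ and $w(b)=(1-b^2)/2$. Use $r=-a^2$ for (b) and $r=-|a|$ for (c). The family in (b) is smooth because $r_\theta(s,b)$ is a polynomial in $(\theta,b)$.

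In every dynamics, the unique optimal action is $0$ and $J^*=0$. Thus $b^*+(\theta'-\frac12)w(b^*)=0$, which gives $|b^*|\le\frac14$ and $w(b^*)\ge\frac{15}{32}$. Reaching $b^*$ in the target requires the action $a=(\theta-\theta')\,w(b^*)$. Both claims follow, using $(15/32)^2>1/5$. ∎

### A.5 Proof of Theorem 4.7

Fix a policy $\pi$. Let $V$ be its unnormalized value function in $T_{\theta'}$, and put $Z(s,a,s')=r(s,a,s')+\gamma V(s')$. Then $|Z|\le RH$. Telescoping $V$ along a trajectory of $T_\theta$ gives the simulation identity (cf. [14])

$$
J_\theta(\pi)-J_{\theta'}(\pi)=\mathbb E_{s\sim d^\pi_\theta,\,a\sim\pi(\cdot|s)}\int Z(s,a,s')\,(T_\theta-T_{\theta'})(\mathrm ds'|s,a). \tag{10}
$$

**(a)** By Eq. (6), the right side of Eq. (10) is at most $L|h|$. Taking $\pi=\pi^*_\theta$ gives $J^*_\theta\le J^*_{\theta'}+L|h|$, and Lem. A.2 applies.

**(b)** By induction on $t$, the laws of $s_t$ under $\pi$ in the two dynamics differ by at most $tc_1|h|$ in norm. Since $(1-\gamma)\sum_tt\gamma^t=\gamma H$,

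$$
\|d^\pi_\theta-d^\pi_{\theta'}\|\le\gamma Hc_1|h|. \tag{11}
$$

Now take $\pi=\pi^*_{\theta'}$ and $F(\theta',\theta)=J_\theta(\pi^*_{\theta'})$. We make two replacements in Eq. (10).

- Replacing $d^\pi_\theta$ by $d^\pi_{\theta'}$ changes its value by at most $c_1^2RH^2|h|^2$.
- Then replacing $T_\theta-T_{\theta'}$ by $\sum_ih_iD_{i,\theta'}$ changes it by at most $c_2RH|h|^2/2$.

The total error is at most $K|h|^2/2$. What remains is $\langle g(\theta'),h\rangle$, where

$$
g_i(\theta')=\mathbb E_{s\sim d^\pi_{\theta'},\,a\sim\pi(\cdot|s)}\int Z(s,a,s')\,D_{i,\theta'}(\mathrm ds'|s,a),\qquad|g_i(\theta')|\le L .
$$

Thus Eq. (7) holds, and Lem. A.3 proves (b).

**(c)** By (b), it suffices to show that $\pi=\pi^*_{\theta'}$ is feasible in $T_\theta$. Let $\chi$ be the supremum in the statement. By the chain rule and data processing, the KL divergence between the two laws of $s_t$ is at most $t\chi$. Joint convexity then gives

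$$
D_{\rm KL}(d^\pi_\theta\|d^\pi_{\theta'})\le\gamma H\chi .
$$

For the other two constraints, use Eq. (11). The total variation distance is $\frac12\|\cdot\|$, and it is an upper bound for the JS divergence. ∎

### A.6 Discussions on the Theoretical Analysis

**The penalized problem.** Let $\beta>0$, and suppose $\hat\pi$ maximizes $J_T(\pi)-\beta D_{\rm KL}(d_T^\pi\|\zeta)$ up to an error $\varepsilon_o$. The copy of the source optimum pays no penalty. Comparing with it gives, under the standard assumptions,

$$
\mathrm{Reg}_T(\hat\pi)+\beta D_{\rm KL}(d^{\hat\pi}_T\|\zeta)\le2\kappa+\varepsilon_o .
$$

In Thm. 4.4 the same holds with $2M|\theta-\theta'|^2$ in place of $2\kappa$. The guarantees therefore extend to the Lagrangian form of SRPO, for every multiplier.

**The square root in the radius.** In the construction of Appendix A.2, take $\lambda_1=0$, any $n\ge1$, and $\tilde q=\tilde p+\tau$ with $\tau>0$ small. The policy $\pi^1$ behaves identically in $T$ and $T'$. Its regret is at least $2\gamma R\tau$, while its JS divergence from $\zeta$ is $O(\tau^2)$. No detours are needed, so $R_s=0$ in the notation of [2]. The term $2R\varepsilon$ in [2] therefore cannot hold with $\varepsilon$ equal to the usual JS divergence. A term of order $\sqrt\varepsilon$ is necessary.
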